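# Extrapolating Acceptance Probabilities of CTMC-Paths on Multi-Clock Deterministic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu approximates the probability that a continuous-time Markov chain is accepted by a multi-clock deterministic timed automaton, using a finite difference scheme with step $1/m$ and error $O(1/m)$. We ask how the output $h_m$ of this scheme depends on $m$. For finite acceptance and an integer initial valuation, with no time bound, we prove that
$$\Big|h_m-\sum_{j<k}a_jm^{-j}\Big|\le k!\,(B/m)^k\qquad(k\ge1,\ m\ge B).$$
Here $a_0$ is the acceptance probability, and $B$ is explicit and singly exponential in the input. The same series, taken at $-m$, describes the scheme built on the left derivative. Consequently, a linear combination of $k$ outputs of the unmodified scheme, all with $m\le 4Bk$, has error at most $2^{-k}$. For rational input and a fixed number of clocks, this takes time polynomial in $k$, the input length, and the numerical values of the largest rate and guard constant. The series can diverge with two clocks, and $k!$ cannot be replaced by $(k!)^s$ for any $s<1$.

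## 1 Introduction

A continuous-time Markov chain (CTMC) generates a random timed word, and a deterministic timed automaton (DTA) [1] states a real-time requirement on such words. The basic verification task is to compute the probability that the requirement is met. Its difficulty depends strongly on the number of clocks.

For one clock, Donatelli *et al.* [6] and Chen *et al.* [5] reduce the task to transient analysis and linear algebra. This reduction fails for two clocks, because a reset no longer determines the valuation. For several clocks, Barbot *et al.* [2] proposed a discretization, and Chen *et al.* [4] treated bounded time horizons. Brázdil *et al.* [3] approximated long-run frequencies of locations. Fu [9] characterized the acceptance probability by two differential equations, one for the right and one for the left derivative in the direction of time. He discretized the first of them into a scheme $\Gamma_m$ with step $1/m$. He then bounded its error by $C/m$, with $C$ exponential in the size of the region graph. Later, Feng *et al.* [7] gave a discretization based on ordinary differential equations. To our knowledge, the published guarantees for several clocks and unbounded time all need a grid of size polynomial in $1/\epsilon$ for error $\epsilon$, hence exponential in the number of correct digits.

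This paper studies the outputs $h_m$ of $\Gamma_m$ as a sequence. How does $h_m$ depend on $m$, how much do a few coarse grids reveal about the limit, and what is the role of the unused left derivative?

We obtain the following answers, for finite acceptance and integer initial valuations.

- The sequence $h_m$ has an expansion in powers of $1/m$ with remainder at most $k!(B/m)^k$ for every order $k$ and all $m\ge B$. The left derivative yields the same expansion at negative $m$ (Theorem 1).
- Richardson extrapolation of $\Gamma_m$ converges exponentially. The finest resolution needed for error $\epsilon$ is linear in $\log(1/\epsilon)$ (Theorem 2). For a fixed rational instance, the running time is thus polynomial in the number of digits (Corollary 1).
- For a three-state CTMC and a two-clock DTA, the coefficients satisfy $|a_k|\ge(ck/\ln k)^k$ infinitely often, with $c>0$ (Theorem 3).

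Error expansions are classical for smooth initial value problems [10] and for diffusions [17]. So is the sign change between a one-step method and its adjoint [11]. Extrapolation with a growing number of nodes is used in Hamiltonian simulation [14], and Koudjinan [13] treats extrapolation of Chernoff products. These results concern a fixed time horizon. In our setting the horizon is unbounded, the solution has kinks, and the available bound on the expected absorption time is doubly exponential.

Our approach is to reduce the continuous process and all sufficiently fine discretizations, exactly, to Markov chains on one finite set. The step size then enters through Stanley's formula for order polynomials [16]. We also use uniformization [12], and the principle that small *relative* changes of transition probabilities are harmless however slow a chain is [8, 15].

Section 2 fixes notation. Section 3 constructs the finite chains, and Section 4 estimates them. Section 5 contains the main results, and Section 6 the divergent example. Section 7 lists open questions.

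## 2 Preliminaries

### 2.1 CTMCs and DTA

We use the model of [9]. A CTMC has a finite state set $S$, a stochastic matrix $\mathbf P$, exit rates $\lambda(s)>0$ and a labelling $\mathcal L$. A DTA has locations $Q$, final locations $F$, a set $\mathcal X$ of $d\ge1$ clocks, and a total and deterministic set of rules. Guards are conjunctions of constraints $x\bowtie c$ with $c\in\mathbb N_0$.

A *configuration* is a triple $v=(s,q,\eta)$, where $\eta$ is a clock valuation, and $v+t$ adds $t$ to all clocks. When the CTMC jumps from $s$ to $u$, the DTA reads $\mathcal L(s)$ and applies the rule enabled at $\eta$. If this rule has target $q'$ and resets $X$, the new configuration is $v_u=(u,q',\eta[X:=0])$. We define $v_u^+$ and $v_u^-$ in the same way, using the rule enabled at $\eta+\epsilon$, respectively $\eta-\epsilon$, for all small $\epsilon>0$. The probability of reaching $F$ from $v$ is denoted by $\mathsf{prob}(v)$.

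We fix an initial configuration $v_0$ with an integer valuation $\eta_0$. A rational valuation can be made integer by changing the unit of time. We use the following parameters:

- $T$ is the maximum of $1$ and the guard constants;
- $\Lambda=\lceil\max_s\lambda(s)\rceil$;
- $\kappa$ is the minimum of $1$ and the positive numbers among the $\lambda(s)\mathbf P(s,u)$;
- $V$ is the vertex set of the product region graph, so $|V|\le|S||Q|\,d!\,2^d(2T+2)^d$ by [1].

The next lemma plays the part of the $\delta$-wide paths of [3, 9].

**Lemma 1.** *If $v$ has an integer valuation and $\mathsf{prob}(v)>0$, then $F$ is reached from $v$ within time $2T|V|$ with probability at least $(\kappa e^{-2\Lambda T}/|V|)^{|V|}$.*

*Proof.* Assume that $v$ is not final. By [9, Propositions 1 and 4], there is a run from $v$ to $F$ with $n\le|V|$ jumps, positive delays and positive transition probabilities, whose jumps occur in non-marginal regions. This means that, at a jump, each clock is non-integer or above its largest constant. A delay above $T$ can be replaced by $T+\frac12$, so we may take all delays below $2T$.

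Let $0=t_0<\dots<t_n$ be the initial time and the jump times. The bounds on the delays and the choice of rules are ensured by strict inequalities between differences $t_j-t_i$ and integers. Their solution set is open and nonempty, so it contains a point with distinct nonzero fractional parts. It then contains all points with the same integer parts and the same order of fractional parts. These form a simplex of volume $1/n!$, on which the density of the run is at least $(\kappa e^{-2\Lambda T})^n$. ∎

### 2.2 The Two Approximation Schemes

Let $m$ be an integer with $m\ge1$ or $m<-\Lambda$. Put $\rho=1/m$, and let $\pm$ denote the sign of $m$. On configurations with valuation in $(|\rho|\mathbb N_0)^{\mathcal X}$, we require $h=1$ at final locations. At the other locations we require
$$\frac{h(v+\rho)-h(v)}{\rho}=\lambda(s)h(v)-\lambda(s)\sum_{u\in S}\mathbf P(s,u)\,h(v_u^{\pm})\tag{1}$$
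whenever $v+\rho$ is a configuration. The two signs discretize the two equations of [9, Theorem 5].

In both cases, (1) is the reachability system of a discrete-time Markov chain.

- If $m>0$, the chain moves from $v$ to $v_u^+$ with probability $\rho\lambda(s)\mathbf P(s,u)/(1+\rho\lambda(s))$, and otherwise to $v+\rho$.
- If $m<0$, it moves from $v$ to $(v+|\rho|)_u^-$ with probability $|\rho|\lambda(s)\mathbf P(s,u)$, and otherwise to $v+|\rho|$.

**Definition 1.** The number $h_m$ is the probability that this chain reaches $F$ from $v_0$.

Clock values above $T$ may be replaced by $T$. So $h_m$ is a reachability probability in a chain with $|S||Q|(T|m|+1)^d$ states.

For $m>0$, the scheme $\Gamma_m$ consists of (1) together with the condition that $h$ vanishes where $\mathsf{prob}$ does. The zero set of $\mathsf{prob}$ is closed under the moves of the chain [9, Lemma 5]. Hence the reachability probabilities solve $\Gamma_m$. This solution is unique for $m>2|V|^2$ [9, Theorem 6].

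Finally, we define the constants
$$H=\Big\lceil(|V|+1)\Big(2\Lambda T+\ln\frac{2(|V|+1)}{\kappa}\Big)\Big\rceil,\qquad \theta=\frac1{32\,d\Lambda T},\qquad N=\frac{2H}{\theta},$$
$$B=720\,|S||Q|\,(150\Lambda^2T^3)^{d+1}N^2.\tag{2}$$

## 3 Event Streams, Cells and The Skeleton Chain

In this section we represent $h_m$ and $\mathsf{prob}(v_0)$ on a finite state space that does not grow with $m$. We assume that $v_0$ is not final, since otherwise all these numbers equal $1$.

Fix $M\in\{144\Lambda^2T^2,\ 144\Lambda^2T^2+1\}$ and a residue $m_0$ modulo $M$. A step $\rho$ is *admissible* if $\rho=0$, or if $\rho=1/m$ with $m\equiv m_0\pmod M$ and $|m|\ge2M$.

### 3.1 Event Streams

The *stream* of step $\rho$ is the following random sequence of events.

- For $\rho=0$, it is a Poisson process of rate $\Lambda$.
- For $\rho>0$, each *tick* $0,\rho,2\rho,\dots$ independently carries $n\ge0$ successive events with probability $(\rho\Lambda)^n/(1+\rho\Lambda)^{n+1}$.
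- For $\rho<0$, each tick $|\rho|,2|\rho|,\dots$ independently carries one event with probability $|\rho|\Lambda$, and none otherwise.

Each event has an independent *mark*, which is a random map $S\to S\cup\{\text{idle}\}$. Independently for each $s$, it sends $s$ to $u$ with probability $\lambda(s)\mathbf P(s,u)/\Lambda$. If the mark sends the current state to $u$, then the configuration $v$ becomes $v_u$, $v_u^+$ or $v_u^-$, according as $\rho$ is zero, positive or negative. Idle events have no effect.

The run driven by the stream reaches $F$ with probability $\mathsf{prob}(v_0)$ if $\rho=0$, and with probability $h_m$ if $\rho=1/m$. For $\rho=0$ this is uniformization, and for $\rho<0$ it is immediate. For $\rho>0$, the stream is a sequence of independent trials with odds $\rho\Lambda:1$ for an event against a time step. Discarding idle events leaves the odds $\rho\lambda(s)\mathbf P(s,u):1$ of Section 2.2.

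### 3.2 Cells

For $i\in\mathbb Z$ put
$$\tau_i=\frac iM-\rho\cdot\mathrm{frac}\Big(\frac{im_0}{M}\Big).$$
If $\rho=1/m$, then $\tau_i=\rho\lfloor im/M\rfloor$ is a multiple of $\rho$. Also $\tau_0=0$ and $\tau_{i+M}=\tau_i+1$.

*Cell* $i$ is $[\tau_i,\tau_{i+1})$ if $\rho\ge0$, and $(\tau_i,\tau_{i+1}]$ if $\rho<0$. Its *class* is $i\bmod M$. Its length is
$$\ell=\frac1M+\gamma\rho,\qquad|\gamma|<1,\tag{3}$$
where $\gamma$ depends on the class but not on $\rho$. The *offset* of an event in cell $i$ is its time minus $\tau_i$. We measure sets of offsets by Lebesgue measure if $\rho=0$, and by $|\rho|$ times counting measure otherwise.

Different cells are independent. In each of the three streams, the density for a cell to contain exactly $n$ events, at a given possible sequence of offsets, is
$$(1+\rho\Lambda)^{-\ell/\rho}\Big(\frac{\Lambda}{1+\rho\Lambda}\Big)^n.\tag{4}$$
At $\rho=0$ the first factor is read as $e^{-\Lambda\ell}$.

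We order the events of one class by their offsets, and denote this order by $\prec$. In a tie, the earlier event is the smaller one if $\rho\ge0$, and the later event is the smaller one if $\rho<0$. With this convention, a sequence of offsets in one cell is possible exactly when $\prec$ agrees with the order of the stream.

Suppose that a clock is reset at an event $\mathsf e$ in cell $aM+i$, and is read at an event $\mathsf e'$ in cell $a'M+i'$, where $0\le i,i'<M$. The value used to select the rule lies in $(c,c+1)$, where
$$c=\begin{cases}a'-a&\text{if }i<i',\text{ or }i=i'\text{ and }\mathsf e\prec\mathsf e',\\ a'-a-1&\text{otherwise.}\end{cases}\tag{5}$$
For a clock $x$ that has never been reset, $c=\eta_0(x)+a'$. These rules are the same for all $\rho$, up to a null set when $\rho=0$.

The next lemma is the basic count in the theory of $P$-partitions [16]. Its validity for both signs of $\rho$ is an instance of Stanley's reciprocity.

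**Lemma 2.** *Number $n$ events of one class by $1,\dots,n$ in stream order. Let $\sigma$ be a permutation with $a$ ascents and $b=n-1-a$ descents. The offset vectors for which $\sigma_1\prec\dots\prec\sigma_n$ have measure*
$$\omega_\rho(\sigma)=\frac1{n!}\prod_{j=-b}^{a}(\ell+j\rho).$$

*Proof.* For $\rho=0$ this is the volume of a simplex. Otherwise there are $p=\ell/|\rho|$ possible offsets, and the offsets must increase weakly along $\sigma$. If $\rho>0$, the increase must be strict at the descents, which gives $\binom{p+a}{n}$ vectors. If $\rho<0$, it must be strict at the ascents, which gives $\binom{p+b}{n}$ vectors. Multiplying by $|\rho|^n$ yields the formula in both cases. ∎

### 3.3 The Skeleton Chain

We group the cells into consecutive *blocks* of $TM$ cells, and the blocks into consecutive *rounds* of two blocks. A round is *clean* if its events lie in pairwise different classes. Cutting the stream after every clean round divides it into *excursions*.

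By (5), a clock reset two or more blocks before the block in which it is read exceeds $T$. So at the end of an excursion only the resets in its last block matter. The purpose of a clean round is that the offsets of these resets have not yet influenced the run.

**Definition 2.** The set $Z$ consists of an initial state $z_0$, an absorbing state $\top$, and all triples $(s,q,\varphi)$ of the following kind. We have $s\in S$, $q\notin F$ and $\varphi:\mathcal X\to\{0,\dots,TM-1\}\cup\{\infty\}$, and distinct finite values of $\varphi$ are incongruent modulo $M$.

The state after an excursion is $\top$ if $F$ has been visited. Otherwise it consists of the current $s$ and $q$ and the map $\varphi$ that gives, for each clock, the cell of the last block in which it was last reset. The value $\infty$ means that it was not reset in that block. Note that
$$|Z|\le|S||Q|(150\Lambda^2T^3)^d.$$

An excursion *from* $z_0$ starts in $v_0$. For an excursion from $(s,q,\varphi)$, we place one *old* event in each cell of the preceding block that is named by $\varphi$. The old events receive independent uniform offsets and serve as the last resets of the corresponding clocks. Clocks with $\varphi(x)=\infty$ start above $T$.

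We partition the old and new events of an excursion into *groups*. Each event of the last block forms a group by itself, and the other events are grouped by class.

**Definition 3.** The *record* $\alpha$ of an excursion consists of its number $J$ of rounds, the number of events in each cell, the marks, and the order $\prec$ on each group. If there are $n$ new events, the *size* of the record is $\nu(\alpha)=n+J+d$.

We consider exactly the records that have positive probability at $\rho=0$. These are the records in which the last round is the only clean one, the marks have positive probability, and $\prec$ agrees with the stream order inside each cell. They include all records of positive probability at any admissible $\rho$. By (4) and Lemma 2, the probability of $\alpha$ is
$$p_\rho(\alpha)=\Pr(\text{marks})\cdot(1+\rho\Lambda)^{-2TJ/\rho}\Big(\frac{\Lambda}{1+\rho\Lambda}\Big)^n\cdot\frac{\prod_{\text{groups}}\omega_\rho(\sigma)}{\prod_{\text{old events}}\ell}.\tag{6}$$

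**Proposition 1.** *The state after an excursion is a function of the starting state and the record, and this function does not depend on $\rho$. Let $\mathbf K_\rho(z,z')$ be the sum of $p_\rho(\alpha)$ over the records that lead from $z$ to $z'$. Then the states after successive excursions form a Markov chain with matrix $\mathbf K_\rho$. It reaches $\top$ from $z_0$ with probability $\mathsf{prob}(v_0)$ if $\rho=0$, and $h_m$ if $\rho=1/m$.*

*Proof.* By (5), the rules applied are determined by the cells, the marks, and the order $\prec$ on pairs of events of equal class in equal or adjacent blocks. No such pair within the excursion involves the last block, because the last round is clean. So all these comparisons are in the record, which proves the first claim.

The cut points depend only on the numbers of events in the cells. Condition on these numbers and on the marks up to the end of the $j$-th excursion. Condition also on the offsets of all events before its last block. These data determine the first $j$ records, and hence the first $j$ states. Each event of the last block is alone in its cell, so by (4) the offsets of these events are still independent and uniform. The stream after the cut is an independent copy of the whole stream. Thus the next excursion has the law used in (6).

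There are almost surely infinitely many clean rounds, so the run visits $F$ if and only if the chain visits $\top$. ∎

We call this chain the *skeleton chain*.

## 4 Expansion and Stability of The Skeleton Chain

### 4.1 Expansion of the Transition Matrix

We first show that large records are rare, and that the probability of each record is analytic in $\rho$.

**Lemma 3.** *For every admissible $\rho$ and every starting state other than $\top$, we have $\sum_\alpha p_\rho(\alpha)e^{\theta\nu(\alpha)}\le3$.*

*Proof.* Let $Y$ be the number of events of one class in a round. By (3), its mean $\mu$ is at most $3\Lambda T/M$. It is Poisson, binomial, or a sum of independent geometric variables, so $\mathbb E[Y(Y-1)]\le2\mu^2$. Hence a round fails to be clean with probability at most $M(3\Lambda T/M)^2\le1/16$.

Let $X$ be the number of all events in a round, and let $x=e^{2\theta}\le1+4\theta$. The generating functions of the three distributions give $\mathbb E[x^X]\le e^{4\Lambda T(x-1)}\le e^{1/2}$. Thus $\mathbb E[e^{2\theta(X+1)}]\le2$, and the Cauchy–Schwarz inequality gives
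$$\mathbb E[e^{\theta(X+1)};\text{ not clean}]\le\tfrac12,\qquad\mathbb E[e^{\theta(X+1)};\text{ clean}]\le\sqrt2.$$
Rounds are independent, so the sum is at most $e^{\theta d}\cdot2\sqrt2\le3$. ∎

**Lemma 4.** *Let $\alpha$ have size $\nu$. The ratio $r_\alpha(\rho)=p_\rho(\alpha)/p_0(\alpha)$, given by (6), is holomorphic for complex $|\rho|\le1/(2M\nu)$. On this disc, $|r_\alpha(\rho)|\le\exp(4M\nu^2|\rho|)$.*

*Proof.* By (3) and (6),
$$r_\alpha(\rho)=e^{2TJ(\Lambda-\rho^{-1}\ln(1+\rho\Lambda))}\,(1+\rho\Lambda)^{-n}\,\frac{\prod\big(1+(\gamma+j)M\rho\big)}{\prod_{\text{old}}(1+\gamma M\rho)}.$$
The numerator has at most $\nu$ factors, each with $|\gamma+j|\le\nu$. For $|x|\le\frac12$ we have $|\ln(1+x)|\le2|x|$ and $|\ln(1+x)-x|\le|x|^2$. Therefore
$$|\ln r_\alpha(\rho)|\le\big(2TJ\Lambda^2+2n\Lambda+2M\nu^2+2dM\big)|\rho|\le4M\nu^2|\rho|.\qquad∎$$

Write $r_\alpha(\rho)=\sum_jr_{\alpha,j}\rho^j$. For $z\ne\top$ define
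$$\mathbf K^{(j)}(z,z')=\sum_{\alpha:\,z\to z'}p_0(\alpha)\,r_{\alpha,j},\qquad\mathbf R^{(k)}_\rho=\mathbf K_\rho-\sum_{j<k}\rho^j\mathbf K^{(j)}.$$
Put $B_1=8MN^2$.

**Proposition 2.** *The series defining $\mathbf K^{(j)}$ converge absolutely. Let $k\ge1$, and let $\rho$ be admissible with $|\rho|\le1/B_1$. Then both $\mathbf R_\rho^{(k)}$ and $\rho^k\mathbf K^{(k)}$ have zero row sums, and their $(z,z')$ entries have absolute value at most*
$$9\,k!\,(B_1|\rho|)^k\big(\mathbf K_0(z,z')+e^{-H}\big).$$

*Proof.* For a record of size $\nu$, let $\varrho=1/(4MN\max\{\nu,N\})$ and $x=|\rho|/\varrho$. By Lemma 4, $|r_\alpha|\le e^{\nu/N}$ on the disc of radius $\varrho$. Cauchy's estimate gives $|r_{\alpha,j}\rho^j|\le e^{\nu/N}x^j$.

If $x\le\frac12$, we sum the tail of the Taylor series. If $x>\frac12$, we bound $p_\rho(\alpha)$ and the Taylor polynomial separately, using $1\le(2x)^k$ and $\sum_{j<k}x^j\le2(2x)^k$. In both cases,
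$$\Big|p_\rho(\alpha)-p_0(\alpha)\sum_{j<k}r_{\alpha,j}\rho^j\Big|\le(2x)^k\Big(2e^{\nu/N}p_0(\alpha)+\mathbf 1_{x>1/2}\,p_\rho(\alpha)\Big).\tag{7}$$
The right side also bounds $p_0(\alpha)|r_{\alpha,k}\rho^k|$.

For $\nu\le N$ we have $2x=B_1|\rho|\le1$. These records contribute at most $2e\,(B_1|\rho|)^k\,\mathbf K_0(z,z')$ to the sum of (7).

For $\nu>N$ we have
$$(2x)^k=(B_1|\rho|)^k(\nu/N)^k\le k!\,(B_1|\rho|)^ke^{\nu/N}.$$
Since $H\ge2$, we also have $e^{2\nu/N}\le e^{\theta\nu/2}\le e^{-H}e^{\theta\nu}$. By Lemma 3, these records contribute at most $9\,k!\,(B_1|\rho|)^ke^{-H}$. This proves convergence and the bounds.

Finally, every $\mathbf K_\rho$ is stochastic and $\mathbf K^{(0)}=\mathbf K_0$. Letting $\rho\to0$ in the expansion shows, by induction on $k\ge1$, that $\mathbf K^{(k)}$ has zero row sums. The same then holds for $\mathbf R_\rho^{(k)}$. ∎

### 4.2 Stability

Let $Z_0$ be the set of states that cannot reach $\top$ under $\mathbf K_0$, and let $U=Z\setminus(Z_0\cup\{\top\})$. The states of $Z_0$ cannot reach $\top$ under $\mathbf K_\rho$ either, since every record has $p_0(\alpha)>0$. We assume $z_0\in U$, as otherwise all the probabilities in Proposition 1 vanish. Let $\mathbf G=\sum_{n\ge0}(\mathbf K_0|_U)^n$.

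**Lemma 5.** *The row sums of $\mathbf G$ are at most $e^H$.*

*Proof.* From any state of $U$, the first round is empty with probability $e^{-2\Lambda T}$. The chain then moves to a state with $\varphi\equiv\infty$, which behaves like a configuration with all clocks equal to $T+1$. If this state is in $U$, then Lemma 1 applies to that configuration.

Each excursion lasts at least $2T$. So, with $W=|V|+1$, the chain leaves $U$ within $W$ steps with probability at least $(\kappa e^{-2\Lambda T}/W)^W$. The expected number of steps in $U$ is therefore at most $W(We^{2\Lambda T}/\kappa)^W\le e^H$. ∎

Using Lemma 5 directly would cost a factor $e^H$ for every order of the expansion. The following norm avoids this. For $f:Z\to\mathbb R$ vanishing on $Z_0$, put
$$\|f\|_*=|f(\top)|+\big\|\mathbf G\,|f-\mathbf K_0f|\big\|_\infty,$$
where $f-\mathbf K_0f$ is restricted to $U$.

Let $f_0(z)$ be the probability of reaching $\top$ from $z$ under $\mathbf K_0$, and extend vectors $\mathbf Gg$ by zero outside $U$. Then $f=f(\top)f_0+\mathbf G(f-\mathbf K_0f)$. We obtain
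$$\|f\|_\infty\le\|f\|_*,\qquad\|f_0\|_*=1,\qquad\|\mathbf Gg\|_*=\big\|\mathbf G|g|\big\|_\infty.$$

**Proposition 3.** *Let $\mathbf E$ be a $U\times Z$ matrix with zero row sums and $|\mathbf E(z,z')|\le\mathbf K_0(z,z')+e^{-H}$. Then $\|\mathbf G\mathbf Ef\|_*\le5|Z|\,\|f\|_*$ for every $f$ vanishing on $Z_0$.*

*Proof.* Assume $\|f\|_*=1$. Put $g=f-\mathbf K_0f$ and
$$D(y)=\sum_{z'}\mathbf K_0(y,z')\,|f(z')-f(y)|.$$
Fix $y\in U$ and let $\psi=|f-f(y)|$, so that $0\le\psi\le2$. By the triangle inequality, $\mathbf K_0\psi-\psi\ge-|g|$ on $U$. At $y$, the left side equals $D(y)$. Hence
$$D(y)\mathbf 1_y\le\mathbf K_0\psi-\psi+|g|\quad\text{on }U.$$
Now $\mathbf G(\mathbf K_0\psi-\psi)(z)$ is the expected value of $\psi$ on leaving $U$, minus $\psi(z)$, so it is at most $2$. Applying $\mathbf G$ to the last inequality gives $\mathbf G(z,y)D(y)\le3$. Summing over $y$ gives $\mathbf GD\le3|Z|$.

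Since the row sums of $\mathbf E$ vanish,
$$|\mathbf Ef(y)|=\Big|\sum_{z'}\mathbf E(y,z')\big(f(z')-f(y)\big)\Big|\le D(y)+2|Z|e^{-H}.$$
Lemma 5 now yields $\mathbf G|\mathbf Ef|\le5|Z|$. ∎

## 5 The Error Expansion and Extrapolation

We can now prove the main result.

**Theorem 1.** *Consider a CTMC, a DTA with finite acceptance, and an initial configuration $v_0$ with an integer valuation. Let $B$ be given by (2). There are real numbers $a_0=\mathsf{prob}(v_0),a_1,a_2,\dots$ such that*
$$\Big|h_m-\sum_{j<k}\frac{a_j}{m^j}\Big|\le k!\,\Big(\frac{B}{|m|}\Big)^k$$
*for all $k\ge1$ and all integers $m$, positive or negative, with $|m|\ge B$.*

*Proof.* First fix $M$ and $m_0$ as in Section 3, and let $m\equiv m_0\pmod M$. Put $\rho=1/m$ and $\beta=B|\rho|/2\le\frac12$. By (2) we have $\beta\ge45|Z|B_1|\rho|$. So by Propositions 2 and 3, the operators $\mathbf G\mathbf R^{(k)}_\rho$ and $\rho^k\mathbf G\mathbf K^{(k)}$ have norm at most $k!\beta^k$ with respect to $\|\cdot\|_*$.

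Let $f_\rho(z)$ be the probability of reaching $\top$ from $z$ under $\mathbf K_\rho$. It vanishes on $Z_0$ and satisfies $f_\rho=\mathbf K_\rho f_\rho$ on $U$. Hence
$$f_\rho=f_0+\mathbf G\mathbf R_\rho^{(1)}f_\rho.\tag{8}$$
In particular $\|f_\rho\|_*\le1+\beta\|f_\rho\|_*$, so $\|f_\rho\|_*\le2$. Define
$$f^{(0)}=f_0,\qquad f^{(j)}=\sum_{i=1}^j\mathbf G\mathbf K^{(i)}f^{(j-i)},\qquad\varepsilon_k=f_\rho-\sum_{j<k}\rho^jf^{(j)}.$$
Substituting $\mathbf R^{(1)}_\rho=\sum_{i=1}^{k-1}\rho^i\mathbf K^{(i)}+\mathbf R_\rho^{(k)}$ into (8) gives
$$\varepsilon_k=\mathbf G\mathbf R^{(k)}_\rho f_\rho+\sum_{i=1}^{k-1}\rho^i\,\mathbf G\mathbf K^{(i)}\varepsilon_{k-i}.$$
Induction on $k$ now shows that $\|\varepsilon_k\|_*\le k!(2\beta)^k$. Indeed,
$$\|\varepsilon_k\|_*\le2\,k!\,\beta^k+\sum_{i=1}^{k-1}i!\,(k-i)!\,2^{k-i}\beta^k\le k!\,(2\beta)^k.$$
By Proposition 1, this is the claimed bound on the class $m_0$ modulo $M$, with $a_j=f^{(j)}(z_0)$.

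It remains to show that the coefficients do not depend on the class. The two allowed values of $M$ are coprime. So any class modulo the first and any class modulo the second share infinitely many integers. An asymptotic expansion along an infinite sequence is unique, and hence all the coefficient sequences coincide. ∎

*Remark.* The terms of odd order cancel in $h_m+h_{-m}$. In particular, for $m\ge B$ the mean of the two schemes is within $2(B/m)^2$ of $\mathsf{prob}(v_0)$.

The coefficients $a_j$ never have to be computed, because extrapolation eliminates them.

**Theorem 2.** *Under the assumptions of Theorem 1, for all integers $k\ge1$ and $b\ge B$,*
$$\Big|\,\mathsf{prob}(v_0)-\frac1{k!}\sum_{i=1}^k(-1)^{k-i}\binom ki\,i^k\,h_{ib}\,\Big|\le\Big(\frac{2B}{b}\Big)^k.$$
*In particular, the schemes $\Gamma_{4B},\Gamma_{8B},\dots,\Gamma_{4kB}$ determine $\mathsf{prob}(v_0)$ to within $2^{-k}$.*

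*Proof.* The $k$-th finite difference of a monomial shows that $\frac1{k!}\sum_{i=1}^k(-1)^{k-i}\binom ki i^{k-j}$ equals $1$ for $j=0$, and $0$ for $1\le j<k$. So substituting Theorem 1 leaves only $a_0$ and the remainders. These contribute at most
$$\frac1{k!}\sum_{i=1}^k\binom ki\,i^k\cdot k!\,\Big(\frac{B}{ib}\Big)^k\le\Big(\frac{2B}b\Big)^k.\qquad∎$$

**Corollary 1.** *Suppose in addition that the CTMC is rational, and that the input has length $n$ in binary. Then $\mathsf{prob}(v_0)$ can be computed with absolute error $2^{-k}$, and also with relative error $2^{-k}$, in time $2^{\mathrm{poly}(n)}k^{O(d)}$. For fixed $d$, the time is polynomial in $n$, $k$, $T$ and $\Lambda$.*

*Proof.* We have $\ln(1/\kappa)=O(n)$. So $H$ and $B$ are at most $2^{\mathrm{poly}(n)}$, and for fixed $d$ they are polynomial in $n$, $T$ and $\Lambda$. Theorem 2 needs $k$ reachability probabilities in rational Markov chains with at most $|S||Q|(4kBT+1)^d$ states. Each can be computed exactly in time polynomial in the size of the chain.

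For relative error, Lemma 1 shows that $\mathsf{prob}(v_0)$ is either $0$ or at least $e^{-H}$. In the first case all the values $h_{ib}$ vanish. In the second case it suffices to replace $k$ by $k+2H$. ∎

## 6 Divergence with Two Clocks

For the requirement that the first jump occurs before time $1$, we have $h_m=1-(1+\lambda/m)^{-m}$, and the series of Theorem 1 converges for large $|m|$. In this section we show that convergence fails in general. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 6.1 The Instance

The CTMC has three states $\mathsf a,\mathsf a',\mathsf b$, each labelled by itself. All rates are $2$, and every row of $\mathbf P$ is $(\frac14,\frac14,\frac12)$. So the labels read after the first jump are independent. Jumps labelled $\mathsf a$ or $\mathsf a'$ are called *main* jumps.

Let $t_0$ be the time of the first jump. For $i=1,2,\dots$, the DTA checks the following conditions on the window $W_i=[t_{i-1}+1,\,t_{i-1}+2)$. It ignores jumps outside the windows.

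1. The window $W_i$ contains exactly one main jump, whose time is called $t_i$.
2. If $i$ is odd, no $\mathsf b$-jump precedes it in $W_i$. If $i$ is even, none follows it in $W_i$.
3. If $i$ is even, then $t_i-t_{i-2}<3$. If $i\ge3$ is odd, then $t_i-t_{i-2}\ge3$.

A violation leads to a rejecting sink. Let $2r$ be the first even index whose main jump is labelled $\mathsf a'$. If the conditions hold up to $2r$, the DTA accepts at the first jump after $W_{2r}$. Two clocks suffice: they are reset alternately at the times $t_i$, and each is compared with $3$ just before its reset.

Let $m\ge1$ and $\rho=1/m$. Define $t$, $Y$ and $w$ by
$$e^{-t}=\frac{1+\rho}{1+2\rho},\qquad Y=e^{-t/\rho},\qquad tw=\frac{\rho\,(1+\rho)^{-1/\rho}}{\sqrt2\,(1+2\rho)}.$$
Then $t=\rho+O(\rho^2)$. The quantities $\rho$, $Y$ and $w$ are holomorphic functions of $t$ near $0$, with $Y(0)=1/e$ and $w(0)=1/(\sqrt2\,e)$.

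**Lemma 6.** *We have $h_m=\sum_{r\ge1}\phi_r(t)$, where*
$$\phi_r(t)=(tw)^{2r}\,e^{-r(r-1)t}\,\frac{\prod_{n=1-r}^{r}(1-Ye^{-nt})}{\prod_{n=1}^{2r}(1-e^{-nt})}.$$
*At these values of $t$, we have $0\le\phi_r(t)\le2^{-r}$.*

*Proof.* The windows are disjoint, and each has $m$ ticks. The probability that conditions 1 and 2 hold, with the main jump at tick $j\in\{0,\dots,m-1\}$ of the window, is
$$\frac{\rho}{(1+2\rho)^{j+1}(1+\rho)^{m-j}}\quad(i\text{ odd}),\qquad\frac{\rho}{(1+\rho)^{j+1}(1+2\rho)^{m-j}}\quad(i\text{ even}).$$
Put $y_i=j$ for odd $i$, and $y_i=m-1-j$ for even $i$. Both expressions then equal $\sqrt2\,tw\,e^{-ty_i}$. Condition 3 becomes
$$0\le y_1\le y_2<y_3\le y_4<\dots\le y_{2r}\le m-1.$$
Subtracting $(0,0,1,1,\dots,r-1,r-1)$ gives an arbitrary weakly increasing sequence in $\{0,\dots,m-r\}$. So the sum of $e^{-t\sum y_i}$ is $e^{-r(r-1)t}$ times the Gaussian binomial coefficient $\binom{m+r}{2r}$ in base $e^{-t}$. That coefficient is the quotient of products in the statement. Finally, the labels select the index $2r$ with probability $2^{-r}$. ∎

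### 6.2 Growth of the Coefficients

The poles of the functions $\phi_r$ accumulate at $t=0$. We have to show that their contributions to the coefficients do not cancel.

**Theorem 3.** *For this three-state CTMC and two-clock DTA, there is $c>0$ such that $|a_k|\ge(ck/\ln k)^k$ for infinitely many $k$. Hence $\sum_ka_k\rho^k$ has radius of convergence zero. For any $s<1$ and any constant in place of $B$, Theorem 1 becomes false if $k!$ is replaced by $(k!)^s$.*

*Proof.* **Step 1: termwise expansion.** For small $|nt|$ we have $|1-e^{-nt}|\ge n|t|/2$. So there is $c_0>0$ such that $\phi_r$ is holomorphic and bounded by $C^r/(2r)!$ for $|t|\le c_0/r$. Its Taylor coefficients therefore satisfy
$$|\phi_{r,k}|\le(r/c_0)^k\,C^r/(2r)!.\tag{9}$$
Put $b_k=\sum_r\phi_{r,k}$. Fix $k$ and let $m\to\infty$. For $r\le c_0/(2t)$, the Taylor remainder of order $k$ is at most $2(rt/c_0)^kC^r/(2r)!$. For larger $r$, the Taylor polynomial is at most $2(2rt/c_0)^kC^r/(2r)!$ in absolute value, and $0\le\phi_r(t)\le2^{-r}$. Summing over $r$ gives $h_m=\sum_{j<k}b_jt^j+O(t^k)$.

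Thus $\sum b_kt^k=\sum a_j\rho(t)^j$ as formal series, and $|b_k|\le C^k\max_{j\le k}|a_j|$ for $k\ge1$. It suffices to prove the lower bound for $b_k$.

**Step 2: the nearest poles.** Let $r\ge r_1$, where $r_1\ge5$ is a large constant. Put $x=\lfloor3r/2\rfloor+\frac12$, so that $3r/2\le x\le8r/5$. In the disc $|t|\le2\pi/x$, the only possible poles of $\phi_r$ are the points $\zeta_l=2\pi\mathrm i/l$ with $3r/2<|l|\le2r$. They are at most simple.

For $|\zeta|\le8\pi/3$ we have $|1-e^{-\zeta}|\ge c\,|\zeta|\,\big|2\pi-|\zeta|\big|$. Also $\prod_{n=1}^{2r}|x-n|\ge(2r-2)!/4^r$. So on the circle $|t|=2\pi/x$, the denominator of $\phi_r$ has modulus at least
$$\prod_{n=1}^{2r}\frac{c\,n\,|x-n|}{x^2}\ge c^r.$$
Hence $|\phi_r|\le C^rr^{-2r}$ on this circle. The residue theorem gives, for all $k$,
$$\Big|(2\pi\mathrm i)^{k+1}\phi_{r,k}+\sum_{3r/2<|l|\le2r}\operatorname{Res}(\phi_r,\zeta_l)\,l^{k+1}\Big|\le C^rr^{-2r}(8r/5)^k.\tag{10}$$

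**Step 3: the residues at one pole.** Let $l=2r_0$ be large. At $t=\zeta_l$, the number $e^{-t}$ is a primitive $l$-th root of unity. Therefore
$$\prod_{n=1}^{l-1}(1-e^{-nt})=l,\qquad\prod_{n=1-r_0}^{r_0}(1-Ye^{-nt})=1-Y^l.$$
It follows that
$$|\operatorname{Res}(\phi_{r_0},\zeta_l)|=|\zeta_lw|^l\,|1-Y^l|\,/\,l^2\ge(c/l)^l.$$
The other indices for which $\zeta_l$ occurs in (10) are $r=r_0+p$ with $1\le p<l/6$. For $1\le n\le l/2$ we have $|1-e^{-n\zeta_l}|\ge\frac2\pi n|\zeta_l|$. So
$$\frac{|\operatorname{Res}(\phi_{r_0+p},\zeta_l)|}{|\operatorname{Res}(\phi_{r_0},\zeta_l)|}\le\frac{\big(\frac\pi2|w|(1+|Y|)\big)^{2p}}{(2p)!}\le\frac1{(2p)!},$$
because $\frac\pi2w(0)(1+Y(0))<0.6$. Now $\sum_{p\ge1}1/(2p)!<0.6$. Hence any sum of these residues that includes the one for $r_0$ has modulus at least $(c/l)^l$.

**Step 4: isolating one pole.** Let $k$ be large and put $D=\lfloor k/\sqrt{\ln k}\rfloor$. Let $A$ be the maximum of $l^{k-l}$ over even $l\in[2,2D]$, attained at $l_0$. Taking $l$ near $k/\ln k$ shows that $A\ge(ck/\ln k)^k$. In particular, $l_0\to\infty$ as $k\to\infty$.

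Let $g_l$ be the sum of $-\operatorname{Res}(\phi_r,\zeta_l)$ over all $r\in[r_1,D]$ with $3r/2<|l|\le2r$. By Step 3, $|g_{l_0}|\,l_0^{k+1}\ge Ae^{-o(k)}$. We claim that, uniformly for $0\le j\le4D$,
$$\Big|(2\pi\mathrm i)^{k+j+1}b_{k+j}-\sum_{|l|\le2D}g_l\,l^{k+j+1}\Big|\le k^jA\,(4/5)^ke^{o(k)}.\tag{11}$$
There are three ranges of $r$ to check.

- For $r_1\le r\le D$, the error in (10) is at most $C^D(2r)^{k-2r}(4/5)^kk^j$.
- The terms with $r<r_1$ contribute at most $C^k$, by (9).
- For $r>D$, use (9) and $r^{k+j}\le(k+j)!\,e^r$. These terms contribute at most $C^kk^{k+j}e^{-k\sqrt{\ln k}}$.

Since $D=o(k)$ and $A\ge k^ke^{-k\ln\ln k-O(k)}$, this proves (11).

Let $\sum_{j=0}^{4D}u_jX^j$ be the polynomial that equals $1$ at $l_0$ and $0$ at the other integers of $[-2D,2D]$. Lagrange's formula gives
$$\sum_j|u_j|k^j\le\frac{(2k)^{4D}}{(2D-l_0)!\,(2D+l_0)!}\le\Big(\frac{ek}{D}\Big)^{4D}=e^{o(k)}.$$
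Combine the estimates (11) with the weights $u_j$. Only $l=l_0$ survives in the sum over $l$, so
$$\Big|\sum_ju_j(2\pi\mathrm i)^{k+j+1}b_{k+j}\Big|\ge Ae^{-o(k)}-A(4/5)^ke^{o(k)}=Ae^{-o(k)}.$$
Hence $(2\pi)^{k+j+1}|b_{k+j}|\ge k^jAe^{-o(k)}$ for some $j\le4D$. With $k'=k+j\le2k$, this gives $|b_{k'}|\ge(ck'/\ln k')^{k'}$, as required.

Finally, Theorem 1 with $(k!)^s$ in place of $k!$ would imply $|a_k|\le(k!)^sB^k$, which contradicts the lower bound when $s<1$. ∎

*Remark.* The limit in this example is elementary. By Step 1, $\mathsf{prob}(v_0)=b_0=\cosh\frac{e-1}{\sqrt2\,e^2}-1$.

## 7 Conclusion and Future Work

For finite acceptance and integer initial valuations, the schemes for the right and the left derivative share one asymptotic series. Its remainders are small enough for extrapolation to converge exponentially, although the series itself may diverge.

Several questions remain. We have not optimized $B$, and its value in (2) is too large for practical use. There is a gap of $(C\ln k)^k$ between the upper and lower bounds on $|a_k|$. We do not know whether the series is Borel summable with sum $h_m$. It is also open whether the exponent of $k$ in Corollary 1 can be made independent of the number of clocks.

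## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.

[2] B. Barbot, T. Chen, T. Han, J.-P. Katoen and A. Mereacre. Efficient CTMC model checking of linear real-time objectives. *TACAS*, 2011.

[3] T. Brázdil, J. Krčál, J. Křetínský, A. Kučera and V. Řehák. Measuring performance of continuous-time stochastic processes using timed automata. *HSCC*, 2011.

[4] T. Chen, M. Diciolla, M. Kwiatkowska and A. Mereacre. Time-bounded verification of CTMCs against real-time specifications. *FORMATS*, 2011.

[5] T. Chen, T. Han, J.-P. Katoen and A. Mereacre. Model checking of continuous-time Markov chains against timed automata specifications. *Log. Methods Comput. Sci.* 7(1), 2011.

[6] S. Donatelli, S. Haddad and J. Sproston. Model checking timed and stochastic properties with CSL$^{\mathrm{TA}}$. *IEEE Trans. Software Eng.* 35, 2009.

[7] Y. Feng, J.-P. Katoen, H. Li, B. Xia and N. Zhan. Monitoring CTMCs by multi-clock timed automata. *CAV*, 2018.

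[8] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

[9] H. Fu. Approximating acceptance probabilities of CTMC-paths on multi-clock deterministic timed automata. arXiv:1210.4787; *HSCC*, 2013. Statement numbers refer to the arXiv text.

[10] W. B. Gragg. On extrapolation algorithms for ordinary initial value problems. *SIAM J. Numer. Anal.* 2, 1965.

[11] E. Hairer, S. P. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*, 2nd ed. Springer, 1993.

[12] A. Jensen. Markoff chains as an aid in the study of Markoff processes. *Skand. Aktuarietidskr.* 36, 1953.

[13] C. E. Koudjinan. (Super-)fast convergence rates for Chernoff approximations via centered differences and Richardson extrapolation. arXiv:2610.16094, 2026.

[14] G. H. Low, V. Kliuchnikov and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.

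[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65, 1993.

[16] R. P. Stanley. *Ordered Structures and Partitions*. Mem. Amer. Math. Soc. 119, 1972.

[17] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.
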